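# THE BACKHAUL COST OF OUTAGE CONSTRAINED WEIGHTED SUM RATE MAXIMIZATION FOR MISO INTERFERENCE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what fraction of the optimal outage constrained weighted sum rate $K$ transmitters can guarantee when each knows only its own channel covariance matrices and they exchange $B\ge K^2$ bits in total. For large arrays ($N_t\ge CK^2B$ antennas) and very high SNR ($K^2\le\log\mathrm{SNR}\le K^3$), we show that the best worst-case fraction is
$$1-B^{-1/K}\pm O(\ln K/K).$$
The converse allows unlimited computation and uses no complexity assumption. The matching protocol is a pricing method restarted from random rate targets. For all link strengths between $2^{-K^3}$ and $2^{K^3}$, it attains the same curve up to $0.077$ bit per user at 10% outage. At any fixed SNR, with large arrays, the fraction is $O(\ln B/K)$. For smaller arrays ($\log N_t=o(K^{1/10})$) with strong cross links, a constant fraction requires $\Omega(K^2N_t^2/\log^9N_t)$ bits, nearly the number of entries of all the covariance matrices.

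**Index Terms**— Interference channel, outage probability, interference pricing, communication complexity

## 1. INTRODUCTION

In a multiple-input single-output interference channel (MISO IFC), the transmitters coordinate their beamformers over a backhaul. With instantaneous channel state information (CSI), weighted sum rate maximization (WSRM) is NP-hard [1], but it needs little communication. A transmitter's $K$ channel vectors are determined up to rotation by their Gram matrix, so $O(K^3)$ scalars identify the global optimum for any array size.

When only channel distribution information (CDI) is available, the natural problem is WSRM under outage constraints. Li, Chang, Lin and Chi [2] rewrote it in a form resembling the CSI problem and derived a pricing-based sequential optimization (PSO) algorithm. Each PSO update passes only $K$ scalars to the other transmitters, and a convergent run ends at a KKT point. Related distributed methods appear in [3, 4], and NP-hardness is proved in [5]. These works leave open whether better prices, restarts or heavier local computation could give a global guarantee with similarly light signaling. We know of no earlier lower bound on the signaling needed for this problem.

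In this paper, we show that they cannot in the worst case, and we find the exact trade-off for large arrays at very high SNR. There, losing only a fixed fraction $\delta$ of the optimum takes $\delta^{-K}$ bits, up to factors polynomial in $K$. Two further lower bounds cover fixed SNR and, with strong cross links, smaller arrays. The analogy between CDI and CSI therefore fails for communication.

The closest earlier arguments are those of Nisan [6] and Nisan and Segal [7] for combinatorial auctions. From [6] we borrow the idea of attaching a random allocation to each item of a set disjointness problem. Searching over rate targets follows [8], and exchanging quantized cutting planes follows [9]. The curve is suggested by the one-sided rate distortion function of an exponential source [10]. The construction for smaller arrays draws on polynomial secret sharing [11] and on the storage of an $n\times n$ table in $O(n)$ dimensions [12]. The main new ingredients are a packing lemma that withstands power control (Lemma 2) and a covering lemma that matches it (Lemma 3).

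## 2. SIGNAL MODEL AND PROBLEM STATEMENT

There are $K\ge2$ transmitters with $N_t$ antennas each, and $K$ single-antenna receivers. The channels $\boldsymbol h_{ik}\sim\mathcal{CN}(\mathbf 0,\mathbf Q_{ik})$ from transmitter $i$ to receiver $k$ are independent. Power budgets and noise variances are absorbed into $\mathbf Q_{ik}$, and $\log$ has base two. For weights $\alpha_k>0$ and a fixed tolerance $\epsilon\in(0,1)$, the problem of [2] is
$$
U^\star=\max_{\|\boldsymbol w_k\|\le1,\;R_k\ge0}\ \sum_k\alpha_kR_k\quad\text{s.t.}\quad
\Pr\Big\{\log\Big(1+\frac{|\boldsymbol h_{kk}^H\boldsymbol w_k|^2}{1+\sum_{i\ne k}|\boldsymbol h_{ik}^H\boldsymbol w_i|^2}\Big)<R_k\Big\}\le\epsilon\ \ \forall k. \tag{1}
$$
Define
$$I_{ik}=\boldsymbol w_i^H\mathbf Q_{ik}\boldsymbol w_i,\qquad T_k=1+\sum_{i\ne k}I_{ik},\qquad L=\ln\frac1{1-\epsilon},\qquad \kappa=\frac{e^L-1}{L}.$$
By [2, 13], constraint $k$ is equivalent to $R_k\le\log(1+\xi_kI_{kk})$, where $\xi_k>0$ solves
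$$\xi_k+\sum_{i\ne k}\ln(1+\xi_kI_{ik})=L. \tag{2}$$
The left side lies between $\ln(1+\xi_kT_k)$ and $\xi_kT_k$. Hence, as in [13],
$$L/T_k\le\xi_k\le\kappa L/T_k. \tag{3}$$
For $\epsilon=0.1$, we have $\kappa<1.055$ and $\log\kappa<0.077$.

Transmitter $i$ knows $\mathbf Q_{i1},\dots,\mathbf Q_{iK}$, and the remaining parameters are public. In a *$B$-bit protocol*, the transmitters broadcast at most $B$ bits in total. They may use any number of rounds, shared randomness and unlimited computation. Transmitter $i$ then outputs $(\boldsymbol w_i,R_i)$, and the outputs must be feasible for (1).

Write $V=\sum_k\alpha_kR_k$. The protocol *guarantees the fraction $f$ with gap $\Delta$* on a class of networks if
$$\mathbb EV\ge fU^\star-\Delta\sum_k\alpha_k$$
on every network in the class. The gap is zero unless mentioned.

For $b\ge1$, let $\mathcal C(b)$ be the class with $\lambda_{\max}(\mathbf Q_{ik})\le2^b$ and $\lambda_{\max}(\mathbf Q_{ii})\ge2^{-b}$ for all $i,k$. Let $\mathcal H(b)$ be the subclass in which every direct link has SNR $\lambda_{\max}(\mathbf Q_{ii})=2^b$. Constants may depend on $\epsilon$. By enlarging them, we assume in all proofs that $K$ is large.

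## 3. THE COST OF COORDINATION

Our main lower bound is the following.

**Theorem 1** *Fix $\Delta\ge0$. There is a constant $C$ such that the following holds for $B\ge K^2$ and $N_t\ge CK^2B$. If a $B$-bit protocol guarantees $f$ with gap $\Delta$ on $\mathcal H(b)$, then*
$$f\le1-B^{-1/K}+C\Big(\frac{\ln K}{K}+\frac{\ln^2K}{b}\Big).$$
*This holds even for unit weights, diagonal full-rank covariances, and publicly known cross links.*

The next bound uses the normalization of the simulations in [2]. For comparison, serving the best single user already yields the fraction $1/K$.

**Theorem 2** *Fix $G>0$ and $\eta\in(0,1]$, and let $B\ge K^2$ and $N_t\ge CK^2B$. Consider unit weights and full-rank covariances with $\lambda_{\max}(\mathbf Q_{ii})=G$ and $\lambda_{\max}(\mathbf Q_{ik})=\eta G$ for $k\ne i$. Any fraction guaranteed on this class by a $B$-bit protocol is $O_{G,\eta}(\ln B/K)$.*

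Both theorems need more antennas than bits. Non-diagonal covariances remove this requirement.

**Theorem 3** *Let $K$ be sufficiently large, $N_t\ge16$, $r\ge1$ and $r\log N_t\le K^{1/10}$. Consider unit weights, direct SNR one, and cross gains up to $K^{C\log N_t}$ for a suitable constant $C$. Guaranteeing the fraction $1/r$ on this class requires*
$$B=\Omega\big(K^2N_t^2/(r\log N_t)^9\big).$$

We prove Theorem 1 in this section, and Theorems 2 and 3 in the Appendix.

### 3.1. Reduction from Set Disjointness

In $t$-party disjointness, player $p$ holds a set $X_p\subseteq[M]$. Either the sets are pairwise disjoint, or they share one common item and are otherwise disjoint. Distinguishing the two cases with small constant error takes $\Omega(M/t)$ broadcast bits [14]. For $M\ge t^2$ this also holds with shared randomness, which saves only $O(\log(Mt))$ bits [15].

**Lemma 1** *Let $M\ge t^2$ and $0<\theta<1$. Assign a unit-weight network to each disjointness input, so that each transmitter's matrices depend only on the set of one designated player. Suppose that $U^\star\le U_0$ in the disjoint case and $U^\star\ge U_1>0$ in the intersecting case. If a $B$-bit protocol has $\mathbb EV\ge fU^\star$ in the intersecting case, with $f\ge U_0/U_1+3\theta$, then*
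$$B+K\log(2K/\theta)=\Omega(\theta M/t).$$

*Proof:* The players run the protocol. They then announce each $\min\{R_k,U_1\}$, rounded down to a multiple of $\theta U_1/K$. In the disjoint case, the announced sum is at most $U_0$.

In the intersecting case, $V\le U^\star$ implies $\Pr\{V\ge(f-\theta)U^\star\}\ge\theta$. On this event the announced sum is at least $(f-2\theta)U_1>U_0$. Thus $O(1/\theta)$ repetitions solve disjointness. ■

### 3.2. Diagonal Networks

Take $t=K$, $\theta=1/K$ and $M=\lceil C_1K^2B\rceil$ with $C_1$ large. The conclusion of Lemma 1 then fails, so any $f$ attained in the intersecting case satisfies
$$f<U_0/U_1+3/K. \tag{4}$$

Let $M'=M+K$. Say that transmitter $i$ *owns* the antennas in $X_i\cup\{M+i\}$. All covariances are diagonal, with the following entries.

- Entry $j$ of $\mathbf Q_{ii}$ is $G$ if $i$ owns $j$, and $\min\{G,1\}/K$ otherwise.
- For $k\ne i$ and $j\le M'$, entry $j$ of $\mathbf Q_{ik}$ is a public number $a_j(k)>0$.
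- Antennas $j>M'$ receive the largest cross gain allowed in the class.

We claim that, in the disjoint case,
$$U^\star\le O(1)+\max\sum_k\log\Big(1+\frac{\kappa LG\,p_k}{1+\sum_{i\ne k}p_i\,a_{j(i)}(k)}\Big), \tag{5}$$
where the maximum is over $\boldsymbol p\in[0,1]^K$ and injective maps $j:[K]\to[M']$.

To see this, let $p_k$ be the power that transmitter $k$ places on its owned antennas. By (3),
$$R_k\le\log(1+\kappa L/K)+\log(1+\kappa LGp_k/T_k).$$
Delete from $T_k$ the contributions of unowned antennas. For fixed $\boldsymbol p$, the sum of the resulting bounds is convex in the powers of the owned antennas. It is therefore largest when each transmitter $i$ uses a single owned antenna $j(i)$. Disjointness makes $j$ injective, which proves (5).

### 3.3. Proof of Theorem 1

Let $\Lambda=\ln(2K)/(K-1)$ and $\beta=(24K^5M')^{-1/(K-1)}$. The following lemma, proved in the Appendix, supplies the cross gains.

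**Lemma 2** *There are probability vectors $\boldsymbol v_1,\dots,\boldsymbol v_{M'}\in[0,\Lambda]^K$ with the following property. Let $S\subseteq[K]$, let $j:S\to[M']$ be injective, and let $\boldsymbol u\in[0,\Lambda]^S$ and $\boldsymbol z\in[-\Lambda,0]^S$ satisfy*
$$v_{j(i)}(k)\ge u_k+z_i-z_k\quad\text{for all distinct } i,k\in S. \tag{6}$$
*Then $\sum_{k\in S}u_k\le1-\beta+\Lambda+2/K$.*

Set $G=2^b$, $D=b/\Lambda$ and $a_j(k)=2^{\,b-Dv_j(k)}\in[1,2^b]$. The network then belongs to $\mathcal H(b)$.

If item $j$ is common, let all transmitters use antenna $j$ at full power. Then $T_k\le Ka_j(k)$, so (3) permits a rate of at least $Dv_j(k)-\log(K/L)$. We may thus take
$$U_1=D-K\log(K/L)=D\big(1-O(\ln^2K/b)\big).$$
We assume $U_1\ge D/2$, since otherwise the theorem is trivial.

If the sets are disjoint, take a maximizer in (5), and let $T_k$ denote its denominators. Let $S=\{k:2^bp_k>T_k\}$. For $k\in S$, define $z_k$ and $u_k$ by
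$$p_k=2^{Dz_k},\qquad 2^bp_k/T_k=2^{Du_k}.$$
Since $T_k\ge1$, we have $0<u_k\le\Lambda+z_k$, and also $z_k\le0$. Since $T_k\ge p_ia_{j(i)}(k)$, condition (6) holds.

Term $k$ of (5) is at most $Du_k+O(1)$ for $k\in S$, and is $O(1)$ otherwise. By Lemma 2, we may take
$$U_0=D(1-\beta+\Lambda+2/K)+O(K).$$

It remains to estimate $\beta$. Put $y=B^{-1/K}$. Then
$$y-B^{-1/(K-1)}=y\big(1-y^{1/(K-1)}\big)\le\frac{y\ln(1/y)}{K-1}\le\frac1{K-1}.$$
Since $M'=O(K^2B)$, this gives $\beta\ge B^{-1/K}-O(\ln K/K)$. In the intersecting case, the gap $\Delta$ lowers the attained fraction by at most $\Delta K/U_1=O(\ln K/b)$. Theorem 1 now follows from (4). ■

## 4. A MATCHING PRICING-BASED PROTOCOL

### 4.1. Conservative Formulation and Random Targets

Let
$$\tilde U^\star=\max_{\|\boldsymbol w_k\|\le1}\sum_k\alpha_k\log(1+LI_{kk}/T_k). \tag{7}$$
By (3), the rates in (7) are feasible for (1), and
$$\tilde U^\star\ge U^\star-(\log\kappa)\sum_k\alpha_k. \tag{8}$$

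The protocol guesses a vector lying below the optimal weighted rates of (7). The next lemma, proved in the Appendix, gives one guessing distribution that works for all networks.

**Lemma 3** *Let $0<\varphi<1$. Form a set $J$ by including each user independently with probability $\varphi$, conditioned on $J\ne\emptyset$. Draw $\boldsymbol u$ uniformly among the nonnegative vectors supported on $J$ with sum $\varphi$. For every $\boldsymbol v\ge\mathbf0$ with $\sum_kv_k\ge1$,*
$$\Pr\{\boldsymbol u\le\boldsymbol v\}\ge(1-\varphi)^{K-1}/K.$$

### 4.2. Pricing for Fixed Targets

**Lemma 4** *Consider a network in $\mathcal C(b)$, a nonempty set $J$ of users, and public targets $\gamma_k\ge\gamma_0$ for $k\in J$, where $0<\gamma_0\le1$. There is a protocol using $O(K^3\log^2(K2^b/\gamma_0))$ bits that either reports failure or finds a feasible point with public rates and*
$$V\ge(1-3/K)\sum_{k\in J}\alpha_k\log(1+\gamma_k).$$
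*It does not fail if some admissible beamformers satisfy $LI_{kk}\ge\gamma_kT_k$ for all $k\in J$.*

*Proof:* Users outside $J$ stay silent. For $i\in J$, define $\boldsymbol g_i(\boldsymbol w_i)\in\mathbb R^J$ to have entry $LI_{ii}/\gamma_i-1$ at $i$, and entry $-I_{ik}$ at $k\ne i$.

*Price search.* In each round, a public price vector $\boldsymbol\mu$ is chosen in the probability simplex $\Sigma$ on $J$. Transmitter $i$ maximizes $\boldsymbol\mu^T\boldsymbol g_i(\boldsymbol w_i)$ over the unit ball. A maximizer is zero or a principal eigenvector of
$$(\mu_iL/\gamma_i)\mathbf Q_{ii}-\sum_{k\in J\setminus\{i\}}\mu_k\mathbf Q_{ik}.$$
It broadcasts $\hat{\boldsymbol g}_i$, which is $\boldsymbol g_i$ rounded down to multiples of $K^{-2}$. Let $\hat{\boldsymbol g}=\sum_i\hat{\boldsymbol g}_i$. All these entries are bounded in magnitude by some $H=O(K2^b/\gamma_0)$ with $H\ge1$.

If the targets are attainable, then $\boldsymbol\mu^T\hat{\boldsymbol g}\ge-1/K$. Report failure if this inequality is violated. Otherwise, stop as soon as some convex combination of the vectors $\hat{\boldsymbol g}$ seen so far is at least $-2/K$ in every entry. The price in each round is the centroid of
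$$\Pi=\{\boldsymbol\mu\in\Sigma:\ \boldsymbol\mu^T\hat{\boldsymbol g}\le-1/K\text{ for all previous }\hat{\boldsymbol g}\}.$$

If the entries of $\hat{\boldsymbol g}$ are all equal, the search ends. In any other round that does not fail, $\Pi$ is intersected with a half-space whose interior misses its centroid. By Grünbaum's inequality [16], at most a fraction $1-1/e$ of its volume remains.

While the search continues, the minimax theorem gives $\boldsymbol\mu^\circ\in\Sigma$ with $(\boldsymbol\mu^\circ)^T\hat{\boldsymbol g}<-2/K$ for all previous $\hat{\boldsymbol g}$. Hence $\Pi\supseteq(1-\omega)\boldsymbol\mu^\circ+\omega\Sigma$ for $\omega=1/(2KH)$. There are therefore $O(K\log(KH))$ rounds, each using $O(K^2\log(KH))$ bits.

*Recovery of beamformers.* On stopping, let $\mathbf W_i$ and $\bar{\boldsymbol g}_i$ be the corresponding convex combinations of $\boldsymbol w_i\boldsymbol w_i^H$ and $\hat{\boldsymbol g}_i$. Put $\gamma_k'=(1-2/K)\gamma_k$. The public numbers $\bar T_k=1-\sum_{i\ne k}\bar g_i(k)$ satisfy
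$$\bar T_k\ge1+\sum_{i\ne k}\mathrm{Tr}(\mathbf Q_{ik}\mathbf W_i),\qquad L\,\mathrm{Tr}(\mathbf Q_{kk}\mathbf W_k)\ge\gamma_k(\bar T_k-2/K)\ge\gamma_k'\bar T_k.$$

As in [2], we now use convexity in the interference. The function
$$F(\boldsymbol T)=\sum_{k\in J}\alpha_k\log(1+\gamma_k'\bar T_k/T_k)$$
is convex, and its prices $\pi_k=-\partial_kF(\bar{\boldsymbol T})\ge0$ are public. Let $\mathbf A_i=\sum_{k\in J\setminus\{i\}}\pi_k\mathbf Q_{ik}$.

The joint numerical range of two Hermitian matrices is convex by the Toeplitz–Hausdorff theorem. Hence transmitter $i$ can find $\boldsymbol w_i$ with
$$\|\boldsymbol w_i\|^2=\mathrm{Tr}\,\mathbf W_i,\qquad I_{ii}=\mathrm{Tr}(\mathbf Q_{ii}\mathbf W_i),\qquad \boldsymbol w_i^H\mathbf A_i\boldsymbol w_i=\mathrm{Tr}(\mathbf A_i\mathbf W_i).$$
These beamformers have $\sum_k\pi_kT_k\le\sum_k\pi_k\bar T_k$, so convexity gives $F(\boldsymbol T)\ge F(\bar{\boldsymbol T})$.

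One more round announces bounds $\hat T_k\in[T_k,T_k+1/K]$. The rates $R_k=\log(1+\gamma_k'\bar T_k/\hat T_k)$ are feasible by (3). The bound on $V$ follows from $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$ and $x\ge0$. ■

### 4.3. The Protocol and Its Guarantee

Scale the weights so that $\max_k\alpha_k=1$. On $\mathcal C(b)$, the value $\tilde U^\star$ lies between $Y_0=\log(1+L2^{-b})$ and $Y_1=K\log(1+L2^b)$. Let $\mathcal Y$ consist of the numbers $Y_0(1+1/K)^m\le Y_1$, for $m=0,1,\dots$

**Algorithm 1** Pricing with random targets

1. Using shared randomness, draw $\lceil K^2(1-\varphi)^{-K}\rceil$ independent vectors $\boldsymbol u$ as in Lemma 3.
2. For each $\boldsymbol u$ and each $Y\in\mathcal Y$, run Lemma 4 on the users with $u_k\ge K^{-2}$, if any, with targets $\gamma_k=2^{Yu_k/\alpha_k}-1$.
3. Output the best point found, or stay silent if there is none.

**Theorem 4** *For all $N_t$ and all $B\ge1$, the following fractions can be guaranteed on $\mathcal C(b)$ with $B$ bits:*

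*(a) $1-B^{-1/K}-O(\ln(Kb)/K)$, with gap $\log\kappa$;*

*(b) $(1-B^{-\kappa/K})/\kappa-O(\ln(Kb)/K)$, with no gap.*

*Proof:* All targets are $\Omega(2^{-b}K^{-2})$, and $|\mathcal Y|=O(K(b+\ln K))$. Thus Algorithm 1 uses at most $A(1-\varphi)^{-K}$ bits, where $1\le A=O(K^7b^3)$.

Some $Y\in\mathcal Y$ lies between $\tilde U^\star/(1+1/K)$ and $\tilde U^\star$. Let $\boldsymbol v$ be the vector of optimal weighted rates in (7), divided by $Y$. By Lemma 3, some draw satisfies $\boldsymbol u\le\boldsymbol v$ with probability at least $1-e^{-K}$. Its targets are attainable, so that run gives $V\ge(1-3/K)(\varphi-1/K)Y$.

If $B>A$, choose $\varphi=1-(A/B)^{1/K}$, which is at least $1-B^{-1/K}-(\ln A)/K$. We obtain
$$\mathbb EV\ge\big(1-B^{-1/K}-O(\ln(Kb)/K)\big)\tilde U^\star. \tag{9}$$
If $B\le A$, silence satisfies (9). Together with (8), this proves (a).

For (b), select $K'=\lfloor K/\kappa\rfloor$ users uniformly at random and silence the rest. Consider optimal beamformers for (1), with their values $\xi_k$. Let $T_k'$ be the interference plus noise at receiver $k$ after the selection.

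For $i\ne k$, equation (2) gives $\xi_kI_{ik}\le e^L-1$. Since $x/\ln(1+x)$ is increasing, $\xi_kI_{ik}\le\kappa\ln(1+\xi_kI_{ik})$. Given that $k$ is selected, each other user is selected with probability at most $1/\kappa$. Therefore
$$\mathbb E[\xi_kT_k'\mid k\text{ selected}]\le\xi_k+\sum_{i\ne k}\ln(1+\xi_kI_{ik})=L.$$
By Jensen's inequality, the conditional mean of $\log(1+LI_{kk}/T_k')$ is at least $\log(1+\xi_kI_{kk})$. The selected subnetwork thus has $\mathbb E\tilde U^\star\ge(K'/K)U^\star$. Applying (9) to it proves (b). ■

**Corollary 1** *Let $B\ge K^2$, $N_t\ge CK^2B$ and $b\le K^3$. As $K\to\infty$, the best fraction that $B$ bits can guarantee is:*

1. *$1-B^{-1/K}\pm O(\ln K/K)$ on $\mathcal H(b)$, if $b\ge K^2$;*
2. *$1-B^{-1/K}\pm o(1)$ on $\mathcal C(b)$ with gap $\log\kappa$, if $b/\ln^2K\to\infty$;*
3. *$(1+o(1))\ln B/K$ on $\mathcal C(b)$, if $b\ge K^2$, $\ln B/\ln K\to\infty$ and $\ln B=o(K)$.*

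*Proof:* Combine Theorems 1 and 4. In the first case, $U^\star\ge\max_k\alpha_k\log(1+L2^b)$, so the gap in Theorem 4(a) costs only $O(1/K)\,U^\star$. ■

## 5. DISCUSSIONS

The PSO prices in [2, Eqn. (11)] depend on the covariances only through the numbers $I_{ik}$. With $q$-bit scalars, $n$ updates therefore form an $O(nKq)$-bit protocol, counting initializations as updates. This remains true under any update order, restart rule or pricing formula based on those numbers. On the class of Theorem 3, with $\log N_t=o(K^{1/10})$, every such variant needs $\Omega(KN_t^2/(q\log^9N_t))$ updates to guarantee a constant fraction.

These are worst-case statements, and they are consistent with the good performance on random covariances reported in [2]. Two questions remain open. With no gap allowed and exponentially large $B$, our bounds on $\mathcal C(b)$ differ by a factor of up to $\kappa$. The factor $(r\log N_t)^9$ in Theorem 3 is also unlikely to be optimal.

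## 6. APPENDIX

### 6.1. Proof of Lemma 2

A uniformly random probability vector $\boldsymbol v$ satisfies
$$\Pr\{\boldsymbol v\ge\boldsymbol a\}=\Big(1-\sum_ka_k\Big)_+^{K-1}\qquad\text{for }\boldsymbol a\ge\mathbf0.$$
In particular, its largest entry exceeds $\Lambda$ with probability at most $Ke^{-\Lambda(K-1)}=1/2$. Draw the $\boldsymbol v_j$ independently from this distribution, conditioned on having no entry above $\Lambda$. For each vector, the conditioning at most doubles any probability.

Suppose that $(S,j,\boldsymbol u,\boldsymbol z)$ violates the lemma, and let $s=|S|$. Round $\boldsymbol u$ and $\boldsymbol z$ down to multiples of $K^{-2}$. The rounded vectors satisfy $\sum_k\tilde u_k>1-\beta+\Lambda+1/K$ and
$$v_{j(i)}(k)\ge(\tilde u_k+\tilde z_i-\tilde z_k-K^{-2})_+\quad\text{for distinct }i,k\in S. \tag{10}$$
Let $A_i$ be the sum of the right side over $k\in S\setminus\{i\}$. Dropping the positive parts and summing over $i$ cancels the power exponents $\tilde z$, so
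$$\frac1s\sum_iA_i\ge\Big(1-\frac1s\Big)\sum_k\tilde u_k-\frac1K\ge\sum_k\tilde u_k-\Lambda-\frac1K>1-\beta.$$

Fix such a rounded configuration. If some $A_i\ge1$, then (10) has probability zero. Otherwise, injectivity of $j$ and the AM–GM inequality bound its probability by
$$\prod_{i\in S}2(1-A_i)^{K-1}\le(2\beta^{K-1})^s=(12K^5M')^{-s}.$$
There are at most $(KM'(K^2+1)^2)^s\le(4K^5M')^s$ rounded configurations of size $s$. The total failure probability is at most $\sum_{s\ge1}3^{-s}<1$. ■

### 6.2. Proof of Lemma 3

We may assume $\sum_kv_k=1$. Put $\delta=1-\varphi$, and let $Z_1,\dots,Z_K$ be independent unit exponential variables. There is a unique $\lambda>0$ with $\sum_k(v_k-Z_k/\lambda)_+=\varphi$. Let $J'$ index the positive terms.

Fix $J$ with $|J|=s\ge1$, and let
$$P_J=\Big\{\boldsymbol x\in\mathbb R^J:\ 0<x_k<v_k,\ \sum_kx_k=\varphi\Big\}.$$
Measure its volume in $s-1$ of the coordinates, with a point having volume one when $s=1$. Then
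$$p_J:=(s-1)!\,\mathrm{vol}(P_J)/\varphi^{s-1}\le\Pr\{\boldsymbol u\le\boldsymbol v\mid J\}.$$

The event $J'=J$ means that, for some $\lambda>0$ and $\boldsymbol x\in P_J$,
$$Z_k=\lambda(v_k-x_k)\ \ (k\in J),\qquad Z_k\ge\lambda v_k\ \ (k\notin J).$$
The map $(\boldsymbol x,\lambda)\mapsto(Z_k)_{k\in J}$ has Jacobian $\lambda^{s-1}(\sum_{k\in J}v_k-\varphi)\le\lambda^{s-1}\delta$. The density of $(Z_k)_{k\in J}$, multiplied by the probability of the remaining inequalities, is $e^{-\lambda\delta}$. Hence
$$\Pr\{J'=J\}\le\mathrm{vol}(P_J)\,\delta\int_0^\infty\lambda^{s-1}e^{-\lambda\delta}\,d\lambda=p_J(\varphi/\delta)^{s-1}.$$
Summing over $J$ gives $\sum_Jp_J(\varphi/\delta)^{|J|-1}\ge1$. Therefore
$$\Pr\{\boldsymbol u\le\boldsymbol v\}\ge\sum_{J\ne\emptyset}\frac{\varphi^{|J|}\delta^{K-|J|}}{1-\delta^K}\,p_J\ge\frac{\varphi\,\delta^{K-1}}{1-\delta^K}\ge\frac{\delta^{K-1}}K.\qquad■$$

### 6.3. Proof of Theorem 2

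Let $m=\lceil16\ln(2KM')\rceil$. Draw the rows of $\mathbf A\in\{0,1\}^{M'\times K}$ independently and uniformly, conditioned on each having at least $K/2$ zeros. By Hoeffding's inequality, a given $n\times n$ submatrix has fewer than $n^2/4$ ones with probability at most $2^ne^{-n^2/8}$. Since $\sum_{n\ge m}(2KM')^ne^{-n^2/8}<1$, we can fix $\mathbf A$ with no such submatrix for any $n\ge m$.

Use the network of Section 3.2 with $a_j(k)=\eta G\max\{A_{jk},1/K\}$. If item $j$ is common, activate only the users with $A_{jk}=0$, all on antenna $j$. They have $T_k\le1+\eta G$, so we may take $U_1=\Omega(K)$.

In the disjoint case, relabel the users in (5) so that $p_1\ge\dots\ge p_K$, and let $d_k=\sum_{i<k}A_{j(i),k}$. Denominator $k$ is at least $1+\eta Gp_kd_k$, so term $k$ is $O(1/(1+d_k))$.

For each $n\ge m$, fewer than $2n$ users have $d_k<n/4$. Otherwise $n$ of them would have index above $n$, and together with rows $j(1),\dots,j(n)$ they would form a forbidden submatrix. Thus, for $s\ge2m$, the $s$th smallest $d_k$ is at least $\lfloor s/2\rfloor/4$. Summing gives $U_0=O(m+\ln K)=O(\ln B)$, and (4) completes the proof. ■

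### 6.4. Proof of Theorem 3

*Users and items.* Write $N=N_t$, $\ell=\lceil\log N\rceil$ and $n=\lfloor N/(2\ell+4)\rfloor\ge1$. Choose a prime $t>8r(\ell+2)$ with $t=O(r\ell)$, and a prime $q\in[K/(2t^3),K/t^3]$. For large $K$, we have $q\ge t^3$.

Identify $t^3q$ of the users with $\{0,\dots,t^3-1\}\times\mathbb F_q$. A *line* is a set $\{(s,cs+d):0\le s<t^3\}$, with $d\in\mathbb F_q$ and slope $c\in\{0,\dots,q-1\}$. Two users lie on at most one common line, and distinct lines through a user have distinct slopes. The remaining users lie on no line.

Encode $s$ bijectively as a label $(p,p',p'')\in\{1,\dots,t\}\times\mathbb F_t^2$. Player $p$ controls the users with first label $p$. Player 1 also controls the unlabeled users.

Fix a set $\mathcal P$ of $n$ polynomials over $\mathbb F_t$ of degree below $\ell$. An item is a triple $(\mathcal L,a,a')$, where $\mathcal L$ is a line and $a,a'\in\mathcal P$. Thus $M=q^2n^2\ge t^2$. The item's *block* consists of the $t$ users on $\mathcal L$ with labels $(p,a(p),a'(p))$. Blocks of distinct items share at most $\ell-1$ users.

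*Covariances.* Let $z$ be the first entry of $\boldsymbol w_i$, and set $I_{ii}=|z|^2$. Further entries, multiplied by $KN^2$, are named $x_e$, $x_e'$ and $g_{e,d}$, for $e\in\mathcal P$ and $1\le d<\ell$. Collect these and $z$ in a vector $\boldsymbol y$. Let $\boldsymbol y'$ consist of equally many further entries, again multiplied by $KN^2$. This uses $2+2n(\ell+1)\le N$ antennas.

For $k\ne i$, define $\mathbf Q_{ik}$ by letting $I_{ik}$ be $\Gamma$ times the sum of the squared moduli of a list of linear forms. If $i$ and $k$ share no line, the list is just $z$. Otherwise, let $\mathcal L$ be their line, $c$ its slope, $(p,p',p'')$ the label of $k$, and $X$ the set held by the player controlling $i$. The list is:

1. the entries of $\boldsymbol y'-c\boldsymbol y$;
2. $z-\sum_ex_e$ and $z-\sum_ex'_e$, each $x_e$ with $e(p)\ne p'$, and each $x'_e$ with $e(p)\ne p''$;
3. for each $e$ with $e(p)=p''$, the value at the integer $p$ of the complex polynomial
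$$g_e(\zeta)=\sum_{a:\,(\mathcal L,a,e)\notin X}x_a+\sum_{d=1}^{\ell-1}g_{e,d}\,\zeta^d.$$

Finally, set
$$R_0=\log(1+L),\qquad H=\frac{\kappa L}{2^{R_0/K}-1}=O(K),\qquad\tau=\frac1{4t^\ell},\qquad\Gamma=\frac{H^2}{\tau^2}.$$
All cross gains are then at most $K^{O(\log N)}$.

*Intersecting case.* Let $(\mathcal L,a,a')$ be the common item, and activate only its block. Each active user sets $z=x_a=x'_{a'}=1$, and sets the other $x_e$ and $x_e'$ to zero. Every $g_e(0)$ is then $0$ or $1$, and $g_{a'}(0)=0$. Choose $g_{a'}\equiv0$. For $e\ne a'$, choose
$$g_e(\zeta)=g_e(0)\prod_{p:\,e(p)=a'(p)}(1-\zeta/p).$$
This polynomial has degree below $\ell$ and coefficients of modulus at most $2^{\ell-1}<N$.

With $\boldsymbol y'=c\boldsymbol y$, all forms between active users vanish, and $\|\boldsymbol w_i\|^2\le2$. After scaling by $1/\sqrt2$, each active user has rate $\log(1+L/2)\ge R_0/2$. We may therefore take $U_1=tR_0/2$.

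*Disjoint case.* Take any feasible point. By (2), every rate is at most $R_0$. Let $S=\{k:R_k\ge R_0/K\}$. By (3), each $k\in S$ has $I_{kk}\ge1/H$ and $T_k\le H$. So, for distinct $i,k\in S$, every form in the list of $(i,k)$ has modulus at most $\tau|z|$, where $z$ is the first entry of $\boldsymbol w_i$.

Suppose that $|S|\ge\ell+2$. Fix $i\in S$, and rescale its coordinates so that $z=1$. Every other user of $S$ shares a line with $i$, because $\tau<1$. Two different slopes would give $1\le|c-c'|\le2\tau$ by the first group of forms. Hence $S$ lies on a single line $\mathcal L$.

By the second group, some $x_a$ and some $x'_{a'}$ have modulus at least $(1-\tau)/n>\tau$. Consequently, $S\setminus\{i\}$ lies in the block of $(\mathcal L,a,a')$, and so has at least $\ell$ distinct first labels. Each $e\ne a$ disagrees with $a$ at one of these labels, which gives $|x_e|\le\tau$. It follows that $|x_a|\ge1-n\tau$.

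If $(\mathcal L,a,a')\notin X$, then $|g_{a'}(0)|\ge1-2n\tau\ge1/2$. On the other hand, the third group gives $|g_{a'}|\le\tau$ at $\ell$ distinct integers in $[1,t]$. Lagrange interpolation then yields $|g_{a'}(0)|\le\ell t^{\ell-1}\tau\le1/4$, a contradiction. Thus the player controlling $i$ holds this item.

Repeat the argument for another user $i'\in S$. The two blocks obtained share the at least $\ell$ users of $S\setminus\{i,i'\}$, so the two items coincide. Their block contains both $i$ and $i'$, which therefore have different first labels. Two players then hold the same item, contrary to disjointness. Hence $|S|\le\ell+1$, and we may take $U_0=(\ell+2)R_0$.

*Conclusion.* We have $U_0/U_1<1/(4r)$. Lemma 1 with $\theta=1/(4r)$ gives
$$B+O(K\log K)=\Omega\Big(\frac{q^2n^2}{rt}\Big)=\Omega\Big(\frac{K^2N^2}{r^8\ell^9}\Big).$$
The right side is $\Omega(K^{1.1})$, so the term $O(K\log K)$ can be absorbed. ■

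## 7. REFERENCES

[1] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[2] W.-C. Li, T.-H. Chang, C. Lin, and C.-Y. Chi, "Outage constrained weighted sum rate maximization for MISO interference channel by pricing-based optimization," in *Proc. IEEE ICASSP*, 2013.

[3] W.-C. Li, T.-H. Chang, C. Lin, and C.-Y. Chi, "Coordinated beamforming for multiuser MISO interference channel under rate outage constraints," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint—Part II: Efficient approximation algorithms," arXiv:1405.2984.

[5] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint—Part I: Complexity analysis," arXiv:1405.2982.

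[6] N. Nisan, "The communication complexity of approximate set packing and covering," in *Proc. ICALP*, 2002.

[7] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, 2006.

[8] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[10] S. Verdú, "The exponential distribution in information theory," *Probl. Inf. Transm.*, vol. 32, 1996.

[11] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[12] R. Gay, I. Kerenidis, and H. Wee, "Communication complexity of conditional disclosure of secrets and attribute-based encryption," in *Proc. CRYPTO*, 2015.

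[13] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, vol. 1, 2002.

[14] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," in *Proc. STACS*, 2009, Theorem 1.2, arXiv:0902.1609.

[15] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[16] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.
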